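# Strong convergence and its failure in an iterative scheme for equilibrium problems and fixed point problems of linear asymptotically k-strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Kumam, Petrot and Wangkeeree alternates the resolvent of an equilibrium problem with averages of increasing powers of given mappings, and it converges weakly. We ask whether it converges strongly when the data are linear, as its two ingredients do separately. It need not. For the bilateral shift and a suitable convex quadratic minimization problem, the iterates tend weakly to zero and lose an arbitrarily small part of their norm, for all control sequences within prescribed bounds. The shift can be replaced by any normal nonexpansive linear operator whose spectrum lies within $O(\xi^{1+\eta})$ of $e^{\mathrm i\xi}$ as $\xi\downarrow0$, for some $\eta>0$. In the other direction, we prove strong convergence when the bifunction is even, the resolvent parameters are bounded, and the mappings $T_i$ are linear with $I-T_i$ angle-bounded. For convolution with a probability distribution of finite variance on $\mathbb Z$ and bounded resolvent parameters, the scheme converges strongly for all even bifunctions exactly when the distribution has mean zero.

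*MSC:* 47H09, 47H10, 47J25

*Keywords:* Asymptotically $k$-strict pseudo-contraction; Equilibrium problem; Strong convergence; Angle-bounded operator; Shift operator

## 1. Introduction

Let $H$ be a real Hilbert space and $\phi:H\times H\to\mathbb R$ a bifunction. A point $x$ solves the equilibrium problem for $\phi$ if

$$\phi(x,y)\ge0,\quad\forall y\in H, \tag{1.1}$$

and $EP(\phi)$ denotes the set of such points; see [1,2]. We call $\phi$ *even* if $\phi(-x,-y)=\phi(x,y)$ for all $x,y$.

Following [3], a mapping $T:H\to H$ is an asymptotically $k$-strict pseudo-contraction, where $0\le k<1$, if there are numbers $k_n\ge1$ tending to $1$ with

$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2 \tag{1.2}$$

for all $x,y\in H$ and $n\ge1$. Nonexpansive mappings satisfy (1.2) with $k=0$ and $k_n=1$. We write $F(T)$ for the set of fixed points.

Mann iterations with increasing powers go back to Schu [4], and Qin, Cho, Kang and Shang [5] used them cyclically for finitely many mappings satisfying (1.2). Ceng, Al-Homidan, Ansari and Yao [6] combined a Mann step, without powers, with an equilibrium step. Kumam, Petrot and Wangkeeree [7] joined the two methods. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. After a shift of the index, their scheme starts from $x_1\in H$ and reads

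$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,&\forall y\in H,\\[2mm] x_{n+1}=\alpha_nu_n+(1-\alpha_n)T_{i(n)}^{h(n)}u_n,&\forall n\ge1.\end{cases} \tag{1.3}$$

The control sequences satisfy

(C1) $k<\alpha\le\alpha_n\le\beta<1$;

(C2) $r_n\ge\underline r>0$.

We state their result for mappings defined on the whole space. Conditions (A1)–(A4) are recalled in Section 2.

**Theorem 1.1** (Kumam, Petrot and Wangkeeree [7, Theorems 3.1 and 4.1]). *Let $\phi$ satisfy (A1)–(A4), let $T_1,\dots,T_N$ satisfy (1.2) with $\sum(k_n-1)<\infty$, and suppose that $F:=\bigcap_iF(T_i)\cap EP(\phi)\neq\emptyset$. Under (C1) and (C2), the sequences $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $F$. They converge strongly if and only if $\liminf_n d(x_n,F)=0$.*

For nonlinear data one cannot expect the last condition to hold automatically, in view of the examples of Genel and Lindenstrauss [8], Hundal [9] and, recently, Bauschke and Tung [10]. Linear data usually behave better. Products of finitely many orthogonal projections converge strongly in cyclic order [11] and in quasi-periodic order [12]. The divergent products of Paszkiewicz [13], Kopecká and Müller [14], and Kopecká and Paszkiewicz [15] rely on a very irregular order. The following two theorems are the positive results closest to (1.3).

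**Theorem 1.2** (Baillon, Bruck and Reich [16]). *If $V:H\to H$ is odd and nonexpansive and $0<t<1$, then the iterates of $(1-t)I+tV$ converge strongly.*

**Theorem 1.3** (Ando, Miyamoto and Ozawa [17]). *If $G_1\ge G_2\ge\cdots$ are positive contractions on a separable Hilbert space, then the products $G_n\cdots G_1$ converge strongly.*

Consider one linear nonexpansive mapping, an even bifunction and constant parameters. If the powers are removed from (1.3), the scheme converges strongly by Theorem 1.2. If the equilibrium step is removed, it again converges strongly (Remark 3.3). This suggests a question that we have not found in the literature.

**Question.** *Does the scheme (1.3) converge strongly when its data are linear?*

In this paper we show that the answer is negative and depends on how the spectrum approaches $1$.

* Theorem 3.1 gives weak but not strong convergence with a convex quadratic minimization problem and one mapping. The mapping may be any normal nonexpansive linear operator with $d(e^{\mathrm i\xi},\sigma(T))=O(\xi^{1+\eta})$ for some $\eta>0$. The order of the steps is regular and the parameters may be constant.
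* Theorem 4.1 gives strong convergence for linear mappings as in Theorem 1.1 with $I-T_i$ angle-bounded, even bifunctions and bounded $\{r_n\}$. Neither self-adjointness nor commutativity is assumed.
* Section 5 shows that, for normal operators, the two theorems meet at the exponent $\eta=0$. It also gives an exact criterion for convolution operators of finite variance.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The spectrum $\sigma(T)$ is taken in the complexification of $H$. The letter $K$ denotes positive constants that may change from line to line.

Bifunctions are assumed to satisfy the usual conditions:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1,2]). *For $r>0$ and $x\in H$ there is exactly one point $u=S_rx$ with $\phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y$. Moreover, $F(S_r)=EP(\phi)$.*

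For a closed subspace $Y$ with orthogonal projection $P$, put

$$\phi_Y(x,y)=\tfrac12d(y,Y)^2-\tfrac12d(x,Y)^2.$$

This bifunction is even and satisfies (A1)–(A4), and $EP(\phi_Y)=Y$. Its resolvent is the self-adjoint linear operator

$$S_r=P+(1+r)^{-1}(I-P). \tag{2.1}$$

For a linear operator $T$ we put $E_n=I-T^n$ and $q_n(x)=\langle E_nx,x\rangle$. If $\|T\|\le1$, then $q_n^{1/2}$ is a seminorm, and

$$q_n(x)\le2\|x\|^2,\qquad\|E_nx\|^2\le2q_n(x),\qquad\|E_n^*x\|^2\le2q_n(x). \tag{2.2}$$

The next lemma says that the scheme follows every path of small energy. It is a discrete relative of the energy–dissipation principle for gradient flows [18].

**Lemma 2.2.** *Let $T$ be linear with $\|T\|\le1$, and let $Y$ be a closed subspace on which every bilinear form $\langle E_n\cdot,\cdot\rangle$ is symmetric. Let $f_n\in Y$ and $a_n,b_n\ge0$ satisfy*

$$|\langle f_{n+1}-f_n,y\rangle|\le a_nq_n(y)^{1/2}+b_n\|y\|,\quad\forall y\in Y. \tag{2.3}$$

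*Let $\{x_n\}$ be generated by (1.3) with $N=1$, $T_1=T$, $\phi=\phi_Y$ and $x_1=f_1$, under (C1) with $k=0$ and (C2). Then*

$$\sup_n\|x_n-f_n\|\le K\Big(\sum_n\big(a_n^2+q_n(f_n)\big)\Big)^{1/2}+\sum_nb_n,$$

*where $K$ depends only on $\alpha,\beta,\underline r$.*

**Proof.** Put $\lambda_n=1-\alpha_n$, $V_n=I-\lambda_nE_n$ and $d_n=f_{n+1}-f_n+\lambda_nE_nf_n$. Since $S_{r_n}f_n=f_n$,

$$x_{n+1}-f_{n+1}=V_nS_{r_n}(x_n-f_n)-d_n.$$

Fix $m$ and a unit vector $z_m$, and define $z_n=S_{r_n}V_n^*z_{n+1}$ for $n<m$. Then $\|z_n\|\le1$ and

$$\langle x_m-f_m,z_m\rangle=-\sum_{n<m}\langle d_n,z_{n+1}\rangle. \tag{2.4}$$

Write $z=z_{n+1}$ and $\Delta_n=\|z_{n+1}\|^2-\|z_n\|^2$, so that $\sum_{n<m}\Delta_n\le1$. By (2.1) and (2.2),

$$\Delta_n\ge2\alpha(1-\beta)q_n(z)+\big(1-(1+\underline r)^{-2}\big)\|(I-P)V_n^*z\|^2.$$

We also have $\|z-V_n^*z\|^2\le2q_n(z)$ and $q_n(Pz)^{1/2}\le q_n(z)^{1/2}+\sqrt2\|(I-P)z\|$. Hence

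$$\|(I-P)z\|+q_n(Pz)^{1/2}\le K\Delta_n^{1/2}.$$

Now use (2.3), (2.2) and the Cauchy–Schwarz inequality for the symmetric form $\langle E_n\cdot,\cdot\rangle$ on $Y$:

$$\begin{aligned}|\langle d_n,z\rangle|&\le|\langle f_{n+1}-f_n,Pz\rangle|+|\langle E_nf_n,Pz\rangle|+\|E_nf_n\|\,\|(I-P)z\|\\&\le K\big(a_n+q_n(f_n)^{1/2}\big)\Delta_n^{1/2}+b_n.\end{aligned}$$

Insert this in (2.4) and take the supremum over $z_m$. □

A bounded linear operator $E$ is *angle-bounded* if $\langle Ex,x\rangle\ge0$ for all $x$ and, for some $M\ge1$,

$$|\langle Ex,y\rangle|\le M\langle Ex,x\rangle^{1/2}\langle Ey,y\rangle^{1/2},\quad\forall x,y\in H. \tag{2.5}$$

For such an operator we use the interpolation seminorms

$$|x|_n=\inf_{z\in H}\big(\|x-z\|^2+n\langle Ez,z\rangle\big)^{1/2}.$$

The definition gives

$$|x|_n\le\|x\|,\qquad|x|_n\le\max\{1,n/m\}^{1/2}|x|_m. \tag{2.6}$$

**Lemma 2.3.** *Let $T$ be linear with $L:=\sup_{n\ge0}\|T^n\|<\infty$, and let $E=I-T$ satisfy (2.5). There is a constant $K$ such that, for all $n\ge1$ and $x,y\in H$,*

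(i) $|x|_n^2\le\langle E_nx,x\rangle+K(\|E_nx\|^2+\|Ex\|^2)$;

(ii) $|\langle E_nx,y\rangle|\le K|x|_n|y|_n$.

**Proof.** (i) In the complexification, (2.5) gives $|\operatorname{Im}\langle Ez,z\rangle|\le M\operatorname{Re}\langle Ez,z\rangle$. Comparing $\langle Ez,z\rangle$ with $(1-e^{\mathrm i\theta})\|z\|^2$, we get

$$(1+M)\|(T-e^{\mathrm i\theta})z\|\ge\big(|\sin\theta|-M(1-\cos\theta)\big)\|z\|.$$

We use this for small $|\theta|$. For the remaining $\theta$ we use $|1-e^{\mathrm i\theta}|\|z\|\le\|(T-e^{\mathrm i\theta})z\|+\|Ez\|$. Together they give

$$\|z\|\le K\big(|\theta|^{-1}\|(T-e^{\mathrm i\theta})z\|+\|Ez\|\big),\quad0<|\theta|\le\pi. \tag{2.7}$$

For integers $-n/2<l\le n/2$ put $\omega_l=e^{2\pi\mathrm il/n}$ and $z_l=\frac1n\sum_{j=0}^{n-1}\omega_l^{-j}T^jx$. Then $(T-\omega_l)z_l=-\omega_lE_nx/n$. So (2.7) yields

$$\|z_l\|\le K\big(\|E_nx\|/|l|+\|Ez_l\|\big),\quad l\ne0.$$

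By Parseval's identity, $\sum_l\|Ez_l\|^2=\frac1n\sum_j\|T^jEx\|^2\le L^2\|Ex\|^2$, and therefore

$$\frac1n\sum_{j=0}^{n-1}\|T^jx-z_0\|^2=\sum_{l\ne0}\|z_l\|^2\le K(\|E_nx\|^2+\|Ex\|^2).$$

Choose $j$ for which $\|T^jx-z_0\|^2$ is at most this average. We have

$$x-z_0=E_nx+T^{n-j}(T^jx-z_0)-E_{n-j}z_0,$$

and $\|E_{n-j}z_0\|\le Ln\|Ez_0\|=L\|E_nx\|$. Hence $\|x-z_0\|\le K(\|E_nx\|+\|Ex\|)$. Since $nEz_0=E_nx$,

$$|x|_n^2\le\|x-z_0\|^2+\langle E_nx,x\rangle+\|E_nx\|\,\|x-z_0\|,$$

which proves (i).

(ii) The operators $I+nE$ and $I+nE^*$ are coercive, hence invertible. Put

$$z=(I+nE)^{-1}x,\quad x'=x-z=nEz,\qquad w=(I+nE^*)^{-1}y,\quad y'=y-w=nE^*w.$$

For every $v\in H$,

$$\|x'\|^2+n\langle Ez,z\rangle=\langle x',x\rangle=\langle x',x-v\rangle+n\langle Ez,v\rangle.$$

By (2.5) and the Cauchy–Schwarz inequality, it follows that $\|x'\|^2+n\langle Ez,z\rangle\le M^2|x|_n^2$. In the same way, $\|y'\|^2+n\langle Ew,w\rangle\le M^2|y|_n^2$.

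Let $R=n^{-1}\sum_{0\le j<n}T^j$ and $R'=n^{-2}\sum_{0\le l<j<n}T^l$. Both have norm at most $L$, and $E_n=nRE=nE-n^2ER'E$. Thus

$$\langle E_nx,y\rangle=\langle E_nx',y'\rangle+2\langle Rx',y'\rangle-\langle R'x',y'\rangle+n\langle Ez,w\rangle.$$

Each term is bounded by $K|x|_n|y|_n$. □

## 3. Weak convergence without strong convergence

**Theorem 3.1.** *Let $T$ be a normal linear operator on $H$ with $\|T\|\le1$. Suppose that, for some $\eta>0$,*

$$d(e^{\mathrm i\xi},\sigma(T))=O(\xi^{1+\eta})\quad\text{as }\xi\downarrow0. \tag{3.1}$$

*Let $0<\alpha\le\beta<1$, $\underline r>0$ and $0<\varepsilon<1$. Then there are a closed subspace $Y$ with $F(T)\cap Y=\{0\}$ and a unit vector $x_1\in Y$ with the following property. For all $\{\alpha_n\}\subset[\alpha,\beta]$ and $\{r_n\}\subset[\underline r,\infty)$, the scheme (1.3) with $N=1$, $T_1=T$ and $\phi=\phi_Y$ gives*

$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge1-\varepsilon,\quad\forall n\ge1.$$

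As in [9,13–15], the iterates will be led slowly through an orthonormal sequence. Here the order of the operators is fixed, so the growth of the exponent has to do the steering. The subspace $Y$ ties each direction of motion to a band of frequencies near $4^{-j}$. Before time $4^j$, the operator $T^n$ hardly moves this band. Around time $4^j$, it turns the whole band through a definite angle, which drives one step of the motion. At later times some frequencies $\xi$ of the band have $n\xi$ close to $2\pi\mathbb Z$, and the constraint can be met cheaply by using only those.

**Proof.** We may assume $\eta\le1$. Let $J$ be a large integer. The constants $K$ below do not depend on $J$, and the indices $j,l$ are at least $J$. The proof has five steps.

*Step 1. We construct an orthonormal system that diagonalizes all the forms $q_n$.*

Put $Q_j=\lceil2^{\eta j}\rceil$ and

$$\Xi_j=\{4^{-j}(1+a/Q_j):a=0,\dots,Q_j-1\},\qquad\Xi=\bigcup_{j\ge J}\big(\Xi_j\cup\{3\cdot4^{-j}\}\big).$$

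By (3.1), for each $\xi\in\Xi$ the open disc $B_\xi$ with centre $e^{\mathrm i\xi}$ and radius $K\xi^{1+\eta}$ meets $\sigma(T)$. Points of $\Xi$ of size about $4^{-j}$ are at least $4^{-j}/Q_j$ apart, while the corresponding radii are $O(4^{-j}2^{-2\eta j})$. So for large $J$ the discs are disjoint and lie in the open upper half-plane.

Choose a unit vector $z_\xi$ in the spectral subspace of $B_\xi$. Its conjugate $\bar z_\xi$ lies in the spectral subspace of the reflected disc. Hence the vectors $e_\xi=(z_\xi+\bar z_\xi)/\sqrt2$ are orthonormal in $H$, and $\langle E_ne_\xi,e_{\xi'}\rangle=0$ for $\xi\ne\xi'$. On their closed span $X$ the forms $\langle E_n\cdot,\cdot\rangle$ are symmetric, and

$$q_n(y)=\sum_{\xi\in\Xi}\psi_n(\xi)\langle y,e_\xi\rangle^2,\qquad\psi_n(\xi)=\operatorname{Re}\langle E_nz_\xi,z_\xi\rangle. \tag{3.2}$$

Since $|\zeta^n-e^{\mathrm in\xi}|\le n|\zeta-e^{\mathrm i\xi}|$ for $|\zeta|\le1$, we have

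$$|\psi_n(\xi)-(1-\cos n\xi)|\le Kn\xi^{1+\eta},\qquad0\le\psi_n(\xi)\le Kn\xi. \tag{3.3}$$

Also $\psi_1(\xi)>0$, because $1\notin B_\xi$. Thus $F(T)\cap X=\{0\}$.

*Step 2. We define $Y$ and a slowly moving path.*

For $m\ge\lfloor J^{1/3}\rfloor$ let $e^{(m)}$ be the vector $e_\xi$ with $\xi=3\cdot4^{-3(m+1)^3}$. Define

$$\Gamma(t)=\cos\big(\tfrac\pi2(t-m)\big)e^{(m)}+\sin\big(\tfrac\pi2(t-m)\big)e^{(m+1)},\quad m\le t\le m+1,$$

and put

$$p_j=\Gamma(j^{1/3}),\qquad\delta_j=\|p_{j+1}-p_j\|,\qquad c_j=\frac{p_{j+1}-p_j}{\delta_j},\qquad\chi_j=Q_j^{-1/2}\sum_{\xi\in\Xi_j}e_\xi.$$

Then $0<\delta_j\le j^{-2/3}$. Let

$$Y=\{y\in X:\langle y,\chi_j\rangle=2^{-j}\langle y,c_j\rangle\ \text{ for all }j\ge J\}. \tag{3.4}$$

Split the positive integers into the blocks $I_J=[1,4^{J+1})$ and $I_l=[4^l,4^{l+1})$, $l>J$. For $n\in I_l$ put

$$g_n=p_l+\min\{1,\max\{0,n4^{-l}-1\}\}\,(p_{l+1}-p_l),\qquad s_j(n)=\langle g_n,c_j\rangle.$$

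Thus $g_{n+1}-g_n=4^{-l}\delta_lc_l$ when $4^l\le n<2\cdot4^l$, and $g_{n+1}=g_n$ for all other $n$. Clearly $|s_j(n)|\le1$.

Since $p_j$ and $p_{j+1}$ are unit vectors, $|\langle p_j,c_j\rangle|=\delta_j/2$. Therefore $|s_j(n)|\le\|g_n-p_j\|+\delta_j/2$, which gives

$$|s_j(n)|\le K(j-l+2)\,l^{-2/3},\quad n\in I_l,\ l\le j+1. \tag{3.5}$$

Next, $\Gamma(t)\perp\Gamma(t')$ whenever $|t-t'|\ge2$. So for fixed $n$ only finitely many $s_j(n)$ are nonzero. Moreover, put $j^*=\lceil((j+1)^{1/3}+2)^3\rceil$ and $\Lambda_j=4^{j^*-j}$. Then

$$s_j(n)=0\ \text{ for }n\ge4^j\Lambda_j,\qquad\Lambda_j\le4^{Kj^{2/3}},\qquad\sum_n|s_j(n+1)-s_j(n)|\le Kj. \tag{3.6}$$

In particular, $\Lambda_j$ grows more slowly than every exponential function of $j$.

*Step 3. We correct the path so that it lies in $Y$.*

Put $\rho_j=2^{-\eta j/4}$. For $n<4^{j+2}$ and for $n\ge4^j\Lambda_j$, let $w_{j,n}=\chi_j$. Divide the remaining integers into consecutive runs of length $\lceil\rho_j4^j\rceil$, the last run being possibly shorter. If $n$ belongs to the run that starts at $\nu$, let

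$$Z=\{\xi\in\Xi_j:d(\nu\xi,2\pi\mathbb Z)\le\rho_j\},\qquad w_{j,n}=\frac{Q_j^{1/2}}{|Z|}\sum_{\xi\in Z}e_\xi.$$

We claim that $|Z|\ge\rho_jQ_j/(4\pi)$. Put $\ell=\nu4^{-j}$, so that $16\le\ell\le\Lambda_j$. The numbers $\nu\xi$ with $\xi\in\Xi_j$ form a grid in $[\ell,2\ell)$ of mesh $\ell/Q_j$. For large $J$ we have $\ell/Q_j\le\rho_j\le1/2$. The interval $[\ell,2\ell)$ contains at least $(\ell-1)/(2\pi)-1\ge\ell/(4\pi)$ intervals of radius $\rho_j$ centred in $2\pi\mathbb Z$. Each of these contains at least $\rho_jQ_j/\ell$ grid points. This proves the claim.

Consequently, for all $n$,

$$\langle w_{j,n},\chi_j\rangle=1,\qquad\|w_{j,n}\|^2\le4\pi/\rho_j. \tag{3.7}$$

For $n$ in the run and $\xi\in Z$, we have $d(n\xi,2\pi\mathbb Z)\le\rho_j+(n-\nu)\xi\le3\rho_j$. By (3.3),

$$\psi_n(\xi)\le\tfrac92\rho_j^2+K\Lambda_j4^{-\eta j}\le K\rho_j^2.$$

It follows that

$$q_n(w_{j,n})\le K\rho_j,\quad4^{j+2}\le n<4^j\Lambda_j. \tag{3.8}$$

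Now define

$$\tilde g_n=\sum_{j\ge J}2^{-j}s_j(n)w_{j,n},\qquad f_n=g_n+\tilde g_n.$$

The vector $g_n$ and the terms of this sum involve disjoint sets of frequencies. By (3.7), $\langle f_n,\chi_j\rangle=2^{-j}s_j(n)=2^{-j}\langle f_n,c_j\rangle$. Hence $f_n\in Y$.

*Step 4. We claim that $\sum_nq_n(f_n)\to0$ as $J\to\infty$.*

By (3.2),

$$q_n(f_n)=q_n(g_n)+\sum_j4^{-j}s_j(n)^2q_n(w_{j,n}).$$

For $n\in I_l$, the vector $g_n$ involves only frequencies at most $3\cdot4^{-3l}$. Since $\sum_{n\in I_l}n\le16^{l+1}$, (3.3) gives

$$\sum_nq_n(g_n)\le K\sum_{l\ge J}4^{-l}.$$

For $n<4^{j+2}$ we have $q_n(w_{j,n})=q_n(\chi_j)\le Kn4^{-j}$. By (3.5), these terms contribute at most

$$K\sum_{l\ge J}l^{-4/3}\sum_{j\ge l-1}16^{l-j}(j-l+2)^2\le K\sum_{l\ge J}l^{-4/3}.$$

By (3.6) and (3.8), the terms with $n\ge4^{j+2}$ contribute at most $K\sum_{j\ge J}\Lambda_j\rho_j$. All three bounds are tails of convergent series.

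*Step 5. We apply Lemma 2.2.*

Let $4^l\le n<2\cdot4^l$ and $\xi\in\Xi_l$. Then $1\le n\xi\le4$, so (3.3) gives $\psi_n(\xi)\ge1/4$ when $J$ is large. For $y\in Y$, (3.4) and (3.2) yield

$$|\langle g_{n+1}-g_n,y\rangle|=2^{-l}\delta_l|\langle\chi_l,y\rangle|\le2^{1-l}\delta_l\,q_n(y)^{1/2}.$$

Take $a_n=2^{1-l}\delta_l$ for these $n$ and $a_n=0$ for all others, and take $b_n=\|\tilde g_{n+1}-\tilde g_n\|$. Then (2.3) holds, and

$$\sum_na_n^2\le4\sum_{l\ge J}l^{-4/3}.$$

For fixed $j$, the vector $w_{j,n}$ changes at most $K\Lambda_j/\rho_j$ times. By (3.6) and (3.7),

$$\sum_nb_n\le K\sum_{j\ge J}2^{-j}\rho_j^{-1/2}\big(j+\Lambda_j\rho_j^{-1}\big).$$

This is also the tail of a convergent series, since $\rho_j^{-3/2}\le2^{3j/8}$.

Start the scheme at $f_1$. By Step 4 and Lemma 2.2, $\sup_n\|x_n-f_n\|\to0$ as $J\to\infty$, uniformly in the control sequences. Furthermore,

$$\|f_n\|\ge\|g_n\|\ge1-J^{-2/3},\qquad\|f_1\|\le1+2^{1-J}.$$

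For large $J$, the starting point $f_1/\|f_1\|$ therefore gives $\|x_n\|\ge1-\varepsilon$ for all $n$. Finally, $F(T)\cap Y=\{0\}$ by Step 1, so $x_n\rightharpoonup0$ by Theorem 1.1. □

Condition (3.1) holds for the bilateral shift $U$ on $\ell^2(\mathbb Z)$, whose spectrum is the unit circle. It also holds, with $\eta=1$, for the firmly nonexpansive operator $(I+U)/2$.

The same example applies to the scheme of [5], which is (1.3) with $\phi=0$.

**Corollary 3.2.** *Let $T$, $\alpha$, $\beta$ and $\varepsilon$ be as in Theorem 3.1. There are an orthogonal projection $P$ and a unit vector $x_1$ such that, for every $\{\alpha_n\}\subset[\alpha,\beta]$, the scheme (1.3) with $\phi=0$, $N=2$, $T_1=P$ and $T_2=T$ gives $x_n\rightharpoonup0$ and $\inf_n\|x_n\|\ge1-\varepsilon$.*

**Proof.** Apply Theorem 3.1 with $\underline r=(1-\beta)/\beta$, and let $P$ be the projection onto $Y$. At an odd step $n$ the scheme applies $\alpha_nI+(1-\alpha_n)P$. This is the operator (2.1) with $r=(1-\alpha_n)/\alpha_n\ge\underline r$. Hence $\{x_{2n-1}\}$ is a sequence of the kind considered in Theorem 3.1. The norms $\|x_n\|$ are nonincreasing, and $x_n\rightharpoonup0$ by Theorem 1.1. □

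**Remark 3.3.** Both ingredients of (1.3) are needed in Theorem 3.1. Without the powers and with constant parameters, one iterates an odd averaged mapping, and Theorem 1.2 applies.

Now let $\phi=0$ and $N=1$, with $T$ linear and nonexpansive. The maps $x_1\mapsto x_n$ are contractions that commute with $T$ and fix $F(T)$ pointwise. For every starting point we have $(I-T)x_n\to0$ [7, proof of Theorem 3.1]. So these maps tend strongly to zero on the range of $I-T$, which is dense in $F(T)^\perp$. The scheme therefore converges strongly.

## 4. A strong convergence theorem

**Theorem 4.1.** *Let $\phi:H\times H\to\mathbb R$ be an even bifunction satisfying (A1)–(A4). Let $T_1,\dots,T_N$ be linear mappings satisfying (1.2) with $\sum(k_n-1)<\infty$, and suppose that every $I-T_i$ is angle-bounded. Assume (C1), (C2) and $\sup_nr_n<\infty$. Then $0\in F$, and for every $x_1\in H$ the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.3) converge strongly to a point of $F$.*

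We study the inner products of the sequence with its own translates, as in the theory of odd mappings [16]. The increasing powers produce an error term with an unbounded weight. It is removed by selecting suitable translates, a device reminiscent of [12].

**Proof.** By (1.2), $\|T_i^n\|\le(k_n+\sqrt k)/(1-\sqrt k)$, so Lemma 2.3 applies to each $T_i$. Denote the corresponding seminorms by $|\cdot|_{i,n}$. Since $\phi$ is even, the uniqueness in Lemma 2.1 shows that $S_r$ is odd. Hence $S_r0=0$ and $0\in F$. Put

$$\lambda_n=1-\alpha_n,\qquad D_n=I-T_{i(n)}^{h(n)},\qquad v_n=(x_n-u_n)/r_n,$$

so that $x_{n+1}=u_n-\lambda_nD_nu_n$. The proof has four steps.

*Step 1. We claim that $R=\lim_n\|x_n\|$ exists and that $\sum_n\epsilon_n^2<\infty$, where*

$$\epsilon_n^2=\langle v_n,u_n\rangle+\|v_n\|^2+\|D_nu_n\|^2+\sum_{i=1}^N|u_n|_{i,h(n)}^2.$$

By (1.3), $\phi(u_n,y)\ge\langle v_n,y-u_n\rangle$ for all $y$. By evenness, the pair $(-u_n,-v_n)$ satisfies the same inequality. Condition (A2) now gives $\langle v_n\pm v_m,u_n\pm u_m\rangle\ge0$, that is,

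$$|\langle v_n,u_m\rangle+\langle v_m,u_n\rangle|\le\langle v_n,u_n\rangle+\langle v_m,u_m\rangle. \tag{4.1}$$

In particular, $\langle v_n,u_n\rangle\ge0$. By (1.2),

$$\gamma_n:=\langle D_nu_n,u_n\rangle+\tfrac12(k_{h(n)}^2-1)\|u_n\|^2\ge\tfrac{1-k}2\|D_nu_n\|^2.$$

Expanding $\|x_{n+1}\|^2$ and $\|x_n\|^2=\|u_n+r_nv_n\|^2$, we obtain

$$\|x_{n+1}\|^2\le k_{h(n)}^2\|x_n\|^2-2r_n\langle v_n,u_n\rangle-r_n^2\|v_n\|^2-2\lambda_n\frac{\alpha_n-k}{1-k}\gamma_n.$$

Since $\sum_n(k_{h(n)}^2-1)<\infty$, the limit $R$ exists and

$$\sum_n\big(\langle v_n,u_n\rangle+\|v_n\|^2+\gamma_n\big)<\infty.$$

So $\|D_nu_n\|$ and $\|u_{n+1}-u_n\|$ are square summable. The identity

$$(I-T_{i(n)})u_n=D_{n+N}u_{n+N}+D_{n+N}(u_n-u_{n+N})-T_{i(n)}D_nu_n$$

shows that $\|(I-T_{i(n)})u_n\|$ is square summable too. By Lemma 2.3(i), so is $|u_n|_{i(n),h(n)}$.

Given $i$ and $n$, let $n'$ satisfy $h(n')=h(n)$ and $i(n')=i$. Then $|n-n'|<N$, and by (2.6),

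$$|u_n|_{i,h(n)}\le|u_{n'}|_{i(n'),h(n')}+\|u_n-u_{n'}\|.$$

The claim follows. Lemma 2.3(ii) and (2.6) also give

$$|\langle D_nu_n,u_m\rangle|\le K\max\{1,h(n)/h(m)\}^{1/2}\epsilon_n\epsilon_m. \tag{4.2}$$

*Step 2. We estimate the inner products of translates.*

Let $t_1=1$ and $t_{n+1}=t_n+r_n$. Let $x(t)$ be the piecewise affine function with $x(t_n)=x_n$. For $t_n<t<t_{n+1}$ put $\epsilon(t)=\epsilon_n$. On this interval,

$$x'(t)=-v_n-\frac{\lambda_n}{r_n}D_nu_n,\qquad\|x'(t)\|+\|x(t)-u_n\|\le K\epsilon_n,\qquad K^{-1}t\le h(n)\le Kt.$$

Moreover, $\epsilon\in L^2(1,\infty)$.

Fix $\tau\ge1$ and put $c(t)=\langle x(t),x(t+\tau)\rangle$. Suppose that $t\in(t_n,t_{n+1})$ and $t+\tau\in(t_m,t_{m+1})$. Then $c'(t)$ differs by at most $K\epsilon_n\epsilon_m$ from

$$-\langle v_n,u_m\rangle-\langle v_m,u_n\rangle-\frac{\lambda_n}{r_n}\langle D_nu_n,u_m\rangle-\frac{\lambda_m}{r_m}\langle D_mu_m,u_n\rangle.$$

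By (4.1) and (4.2), for almost every $t$,

$$|c'(t)|\le K\Big(\epsilon(t)^2+\epsilon(t+\tau)^2+\mathbf 1_{\{t\le\tau\}}(\tau/t)^{1/2}\epsilon(t)\epsilon(t+\tau)\Big),$$

with $K$ independent of $\tau$. Since $\epsilon_n\to0$, we have $x(t+\tau)-x(t)\to0$, and hence $c(t)\to R^2$ as $t\to\infty$. Integration over $[s,\infty)$ gives

$$|\langle x(s),x(s+\tau)\rangle-R^2|\le K\int_s^\infty\epsilon(t)^2\,dt+K\Phi(\tau), \tag{4.3}$$

where

$$\Phi(\tau)=\int_1^\tau(\tau/t)^{1/2}\epsilon(t)\epsilon(t+\tau)\,dt.$$

*Step 3. We claim that $\liminf_{\tau\to\infty}\Phi(\tau)=0$.*

Put $A_l^2=\int_{2^l}^{2^{l+2}}\epsilon(t)^2dt$. Then $\sum_lA_l^2<\infty$, so $\liminf_l(l+1)A_l^2=0$. Applying the Cauchy–Schwarz inequality first in $\tau$ and then in $t$, we get

$$2^{-l}\int_{2^l}^{2^{l+1}}\Phi(\tau)\,d\tau\le\sqrt2A_l\int_1^{2^{l+1}}t^{-1/2}\epsilon(t)\,dt\le\sqrt2A_l\,(l+1)^{1/2}\|\epsilon\|_{L^2}.$$

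This proves the claim.

*Step 4. We show that the convergence is strong.*

By Theorem 1.1, $x_n\rightharpoonup p$ for some $p\in F$, and so $x(t)\rightharpoonup p$. In (4.3), let $\tau\to\infty$ along a sequence on which $\Phi(\tau)\to0$. We obtain

$$|\langle x(s),p\rangle-R^2|\le K\int_s^\infty\epsilon(t)^2\,dt.$$

Letting $s\to\infty$ gives $\|p\|=R=\lim_n\|x_n\|$. Together with weak convergence, this yields $x_n\to p$. Since $x_n-u_n=r_nv_n\to0$, also $u_n\to p$. □

**Remark 4.2.** Suppose that $N=1$, that $T_1$ is a positive contraction, that $\phi=\phi_Y$ and that the parameters are constant. Then the operators $S_r^{1/2}(\alpha I+(1-\alpha)T_1^n)S_r^{1/2}$ decrease with $n$, and the conclusion of Theorem 4.1 follows from Theorem 1.3. This ordering is lost if the mappings are not self-adjoint, if several mappings are used, or if the parameters vary. Theorem 4.1 covers these cases, and it allows a nonlinear resolvent.

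## 5. The scheme for normal operators and convolutions

In this section $N=1$, and we fix control sequences satisfying (C1) with $k=0$, (C2) and $\sup_nr_n<\infty$.

**Theorem 5.1.** *Let $T$ be a normal linear operator with $\|T\|\le1$.*

(i) *If $d(e^{\mathrm i\xi},\sigma(T))\ge c\xi$ for some $c>0$ and all small $\xi>0$, then (1.3) converges strongly for every even bifunction satisfying (A1)–(A4) and every starting point.*

(ii) *If $d(e^{\mathrm i\xi},\sigma(T))=O(\xi^{1+\eta})$ for some $\eta>0$, then strong convergence fails for some $\phi_Y$ and some starting point.*

**Proof.** Part (ii) is contained in Theorem 3.1.

For (i), let the hypothesis hold for $0<\xi\le\xi_0\le\pi/2$. Take $\zeta=\rho e^{\mathrm i\xi}\in\sigma(T)$ with $|\xi|\le\pi$. The spectrum is symmetric about the real axis. So if $|\xi|\le\xi_0$, then $1-\rho\ge c|\xi|$, and $|1-\zeta|\le(1+c^{-1})(1-\rho)$. Otherwise $1-\operatorname{Re}\zeta\ge1-\cos\xi_0$. Hence, for some $M\ge1$,

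$$|1-\zeta|\le M(1-\operatorname{Re}\zeta),\quad\forall\zeta\in\sigma(T). \tag{5.1}$$

For the normal operator $E=I-T$, the spectral theorem gives

$$|\langle Ex,y\rangle|\le\langle|E|x,x\rangle^{1/2}\langle|E|y,y\rangle^{1/2}.$$

Thus (5.1) implies (2.5), and Theorem 4.1 applies. □

**Theorem 5.2.** *Let $\mu$ be a probability distribution on $\mathbb Z$ with $\sum_jj^2\mu_j<\infty$, and define $T$ on $\ell^2(\mathbb Z)$ by $(Tx)(m)=\sum_j\mu_jx(m+j)$. The following are equivalent:*

(a) *the scheme (1.3) converges strongly for every even bifunction satisfying (A1)–(A4) and every starting point;*

(b) *it converges strongly for every $\phi_Y$ and every starting point;*

(c) $\sum_jj\mu_j=0$.

**Proof.** The operator $T$ is a normal contraction, and its spectrum is the range of $\hat\mu(\theta)=\sum_j\mu_je^{\mathrm ij\theta}$. Clearly (a) implies (b).

If the mean $\bar\mu=\sum_jj\mu_j$ is not zero, then $\hat\mu(\xi/\bar\mu)=e^{\mathrm i\xi}+O(\xi^2)$. By Theorem 5.1(ii), (b) fails.

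Now let $\bar\mu=0$. If $\mu$ is concentrated at $0$, then $T=I$ and (5.1) is trivial. Otherwise let $g$ be the greatest common divisor of the support of $\mu$, so that $\hat\mu$ has period $2\pi/g$. The continuous function $1-\operatorname{Re}\hat\mu$ is positive for $0<|\theta|\le\pi/g$ and is bounded below by a positive multiple of $\theta^2$ near $0$. It is therefore at least $c\theta^2$ on $[-\pi/g,\pi/g]$ for some $c>0$. Also

$$|1-\hat\mu(\theta)|\le\tfrac12\theta^2\sum_jj^2\mu_j.$$

So (5.1) holds, $I-T$ is angle-bounded, and Theorem 4.1 gives (a). □

**Remark 5.3.** The passage from mean zero to (5.1) is known from the work of Bellow, Jones and Rosenblatt [19] on almost everywhere convergence of convolution powers.

Theorem 5.1 decides every normal contraction for which $d(e^{\mathrm i\xi},\sigma(T))$ is comparable to $\xi^\gamma$ for some $\gamma\ge1$: the conclusion of part (i) holds exactly when $\gamma=1$. It does not decide intermediate behaviour such as $\xi/|\log\xi|$, and we do not claim that angle-boundedness is necessary for an arbitrary operator.
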